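\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtcolorbox{parameterbox}{colback=white,colframe=black,colbacktitle=black!5,
  coltitle=black,fonttitle=\bfseries,title={Choice of parameters.},boxrule=0.5pt,arc=0pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{protocol}[theorem]{Protocol}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Fprod}{F_{\mathrm{prod}}}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\hav}{h_{\mathrm{av}}}
\newcommand{\Sk}{\mathfrak S_k}
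\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\projj}[1]{|#1\rangle\!\rangle\!\langle\!\langle #1|}

\title{Refining colorings and bounding product fidelity\\ by bipartite entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bao, Helsen and Nguyen approximate the product fidelity of an $n$-qudit state by coloring its sites with $q$ colors and allowing entanglement inside each color. We ask how much entanglement $q$ colors can reveal that two colors cannot. The answer is that each doubling of the number of colors costs only one bipartite cut. If $m$ cuts separate the color classes of a pure state, then the logarithm of its inverse fidelity with the block-product states is at most four times the sum of the $m$ entanglement entropies. For a state with entropy at most $h$ across every cut, this replaces the elementary bound $O(hq)$ by $O(h\log q)$.

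Combining this inequality with random coloring and spectral projection, we then remove the number of parties altogether. Such a state has fidelity at least $\exp(-O((1+h)\log(2+h)))$ with a fully product state, whatever the number of sites and their dimension. It is also $\varepsilon$-close to a vector whose nuclear norm and tensor rank are $s^{O(s)}$, where $s=(1+h)/\varepsilon^2$. The determinant state shows that the bounds on fidelity and nuclear norm are optimal up to the constant in the exponent.
\end{abstract}

\section{Introduction}
The entanglement of a pure state of two parties is completely described by its Schmidt coefficients. Nothing comparable exists for $n$ parties, and a standard substitute is the \emph{product fidelity}
\begin{equation}
  \Fprod(\rho):=\max_{\ket\pi=\ket{\pi_1}\otimes\cdots\otimes\ket{\pi_n}}\bra\pi\rho\ket\pi ,
\end{equation}
where the $\ket{\pi_i}$ are unit vectors. For a pure state, $\log(1/\Fprod)$ is the logarithmic geometric measure of entanglement~\cite{WG03,WEGM04}, and $\sqrt{\Fprod}$ is the injective norm of the amplitude tensor. It is also the quantity that the product test of Harrow and Montanaro~\cite{HM13} is designed to detect.

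Bao, Helsen and Nguyen~\cite{BHN26} recently introduced a scale of quantities that interpolates between two parties and $n$. A coloring $C:[n]\to[q]$ groups the sites into blocks $B_c=C^{-1}(c)$. Let $F_C(\rho)$ be the largest fidelity of $\rho$ with a pure state that is product across these blocks, and let $F_q(\rho):=\min_C F_C(\rho)$. Their random coloring theorem states that
\begin{equation}\label{eq:BHN}
  \Fprod(\rho)^2\le F_q(\rho)^2\le\Fprod(\rho)^2+3/q ,
\end{equation}
and they use random colorings to build a tolerant tester and an agnostic learner. Inequality~\eqref{eq:BHN} describes the far end of the scale, with an additive error. It says nothing about the ratio between consecutive levels.

We start from the other end. With two colors, a pure state $\psi$ is understood through the Schmidt coefficients of its cuts. How quickly can $F_q(\psi)$ fall as more colors are added? In other words, how much multipartite entanglement can a state hide from all of its cuts?

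The largest Schmidt coefficients alone do not control this. Consider the three-party state $3^{-1/2}\sum_{i=1}^3\ket0_i\ket{\omega}_{[3]\setminus i}$, where $\ket\omega=d^{-1/2}\sum_{a=1}^d\ket{aa}$. It has $F_2\ge1/3$ but $F_3\le3/d$, and each R\'enyi entanglement entropy of order greater than one stays bounded as $d\to\infty$. We therefore measure the cuts by the von Neumann entropy $H$, and put
\begin{equation}
  h(\rho):=\max_{S\subseteq[n]}H(\rho_S).
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.97\linewidth}
Let $\psi$ be a pure state of $n$ qudits with $h(\psi)\le h$.

\medskip\noindent
\textbf{Problem 1.1 (The cost of adding colors).}
How small can $F_q(\psi)$ be, as a function of $h$ and $q$?

\medskip\noindent
\textbf{Problem 1.2 (The total cost).}
Is $\Fprod(\psi)$ bounded below in terms of $h$ alone? If so, what is the best bound?
\end{minipage}}
\end{center}

\subsection{Results}
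We solve both problems up to the constant in the exponent.

\paragraph{Refining a Coloring.}
Comparing $\psi$ with the product of its block marginals gives
$\log(1/F_C(\psi))\le\sum_cH(\psi_{B_c})\le qh$; see~\cite{PV01,WEGM04} for bounds of this kind. This pays one entropy for every block, and we know of no earlier general bound that is sublinear in $q$. However, $\lceil\log_2q\rceil$ crossing cuts already separate $q$ blocks. Our first theorem says that it is enough to pay for those.

\begin{theorem}[One entropy per cut]\label{thm:refine}
Let $\psi$ be a pure state and let $S_1,\dots,S_m\subseteq[n]$. Let $C$ be the coloring in which two sites share a color exactly when no $S_l$ separates them. Then
\begin{equation}\label{eq:refine}
  \log\frac1{F_C(\psi)}\le4\sum_{l=1}^mH(\psi_{S_l})
  \qquad\text{and}\qquad
  \log\frac1{F_C(\psi)}\le2\sum_{l=1}^m\log\rank\psi_{S_l}.
\end{equation}
In particular, $F_q(\psi)\ge\exp\bigl(-4\,h(\psi)\lceil\log_2q\rceil\bigr)$.
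\end{theorem}

For example, place $2^m$ sites on the vertices of a hypercube. The $m$ coordinate cuts then control the product fidelity, with no assumption on the other cuts or on the local dimension. The factor $\log q$ is necessary, and neither constant in~\eqref{eq:refine} can be taken below $1$ (Claim~\ref{claim:det}). We do not determine the best constants.

\paragraph{Removing the Number of Parties.}
The two-copy product test accepts with probability $\E_S\Tr\psi_S^2\ge e^{-h}$. Its optimal analysis by Beckey, Jeronimo and Wu~\cite{BJW26} bounds this probability by $(1+\Fprod)/2$, so that $\Fprod\ge2e^{-h}-1$. This is vacuous as soon as $h$ reaches one ebit. For large $h$, combining~\eqref{eq:BHN} with Theorem~\ref{thm:refine} does not help either, since the lower bound on $F_q^2$ decays faster than $3/q$. Our second theorem covers every $h$. Below, $\|\phi\|_\nuc$ is the least value of $\sum_j|a_j|$ over all expansions $\ket\phi=\sum_ja_j\ket{\pi^{(j)}}$ in product states.

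\begin{theorem}[Cuts control product structure]\label{thm:total}
Let $\psi$ be a pure state with $h(\psi)\le h$, let $0<\varepsilon\le1/2$, and put $s:=(1+h)/\varepsilon^2$. There is a vector $\ket\phi$ with
\begin{equation}\label{eq:nuclear}
  \|\ket\psi-\ket\phi\|\le\varepsilon,\qquad\|\phi\|_\nuc\le s^{O(s)} .
\end{equation}
Consequently, $\ket\psi$ is within $2\varepsilon$ of a superposition of $s^{O(s)}$ product states. Moreover, every state $\rho$ with $h(\rho)\le h$, pure or mixed, satisfies
\begin{equation}\label{eq:hlogh}
  \log\frac1{\Fprod(\rho)}=O\bigl((1+h)\log(2+h)\bigr).
\end{equation}
All implied constants are absolute.
\end{theorem}

The order of growth in~\eqref{eq:hlogh} is optimal, and~\eqref{eq:nuclear} is optimal in $h$ and $\varepsilon$ simultaneously (Claim~\ref{claim:det}). We prove no matching lower bound on the number of product states in the superposition.

In the language of tensors, suppose that all flattenings of a unit tensor have rank at most $R$. Then its injective norm is at least $R^{-O(\log\log R)}$, and it is approximated to any constant accuracy by a tensor of rank $R^{O(\log\log R)}$. Neither bound depends on the order or the format of the tensor.

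\subsection{Technical Overview}
One might try to prove Theorem~\ref{thm:refine} by passing to Schmidt vectors across $S_1$ and recursing on both sides. The second cut is then paid for twice, the third four times, and the total is linear in $q$ again. To avoid this, the entanglement of the two sides across $S_2$ would have to add up to at most that of the whole. That is strong superadditivity of the entanglement of formation, which is false~\cite{Sho04,Has09}. We therefore track a different quantity, for which superadditivity is just the Cauchy--Schwarz inequality.

\paragraph{Random Wirings.}
Take $k$ copies of $\psi$ and let each block permute its $k$ registers. We call the tuple $g$ of permutations a \emph{wiring}. The blockwise $k$-copy product test of~\cite{BHN26} accepts with probability $\E_gJ(g)$, where $J(g)=\bra\psi^{\otimes k}U_g\ket\psi^{\otimes k}$. In place of this mean, we study the high moments of $|J(g)|^2$. By monogamy of entanglement~\cite{DPS05,BH13}, every fixed $L^p$ norm of $|J|^2$ is at most $(F_C+o(1))^k$. To bound $F_C$ from below, it thus suffices to find an $e^{-O(k)}$ fraction of wirings on which $|J|$ is large.

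Passing from $J$ to $|J|^2$ amounts to pairing $\psi$ with its complex conjugate. Such pairs are the classical source of non-additivity~\cite{Has09,ZCH10}, and a recent preprint establishes exact multiplicativity under conjugate pairing~\cite{CP27}. That preprint suggested working with conjugate pairs here, although we use none of its statements. Our moment bound has multiplicativity consequences of a similar kind, for which we claim no novelty.

\paragraph{Splitting Along a Cut.}
With one color, $J\equiv1$. Refining the coloring by a cut allows the two sides to be wired separately, so the new values form a matrix $J(g',g'')$ whose diagonal consists of the old values. If the cut has Schmidt rank $R$, this matrix has rank at most $R^{2k}$, \emph{however many blocks the cut splits}. A matrix of small rank with a large diagonal has many large entries, and the rank bound in~\eqref{eq:refine} follows.

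For the entropy bound we run the same induction on a relative entropy. Here we use the duality between relative entropy and tests~\cite{BFT17}, and the principle that superadditivity follows when tests can be tensored~\cite{BHLP20,FFF24}. A little noise is added to the wires to start the induction, in the spirit of Lami's blurring technique~\cite{Lam25}.

\paragraph{From $\log n$ to $\log h$.}
Suppose that $\psi$ has only $O(h)$ excitations relative to some product state. A random coloring with polynomially many colors in $h$ puts the excitations in different blocks. A block with a single excitation has nuclear norm at most $\sqrt e$, so Theorem~\ref{thm:refine} is needed for only $O(\log h)$ cuts. A general state need not have few excitations, but we show that it does after at most half of its sites have been measured. This controls the marginals on the two halves of the system. The blockwise spectral projection of~\cite{BHN26} then has an analogue that joins the halves together.

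\subsection{Use of AI Tools}
The question, the proofs and the text of this manuscript were produced by an AI system. They have not been checked by a human referee or a proof assistant.

\section{Preliminaries}
\subsection{Basic Notation}
All spaces are finite-dimensional, and different sites may have different dimensions. Logarithms are natural unless a base is shown. For a vector $\ket\psi$ we write $\psi=\proj\psi$, and $\psi_S$ for its marginal on $S$. A bar denotes complex conjugation in a fixed product basis. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for operators, while $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert--Schmidt norms. The $L^p$ norm of a function on a finite set refers to the uniform probability measure.

The definitions of $\Fprod$ and $F_C$ apply verbatim to any positive semidefinite operator. The nuclear norm is dual to the norm $\ket\xi\mapsto\Fprod(\xi)^{1/2}$. For a state $\rho$ and an operator $\Omega>0$ of any trace, we put $D(\rho\|\Omega):=\Tr\rho(\log\rho-\log\Omega)$. Finally, $\kett X:=\sum_jX\ket j\otimes\ket j$ is the vectorization of $X$.

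\subsection{Two Classical Facts}
\begin{fact}[Erd\H os~\cite{Erd64}]\label{fact:box}
Fix $q,t\ge1$ and $\gamma>0$. For all large $k$, every subset of $[k]^q$ of density at least $\gamma$ contains a box $A_1\times\cdots\times A_q$ with $|A_c|=t$ for all $c$.
\end{fact}

Call a state on $V_1\otimes\cdots\otimes V_q$ \emph{$t$-extendible} if it is a marginal of a state on $\bigotimes_cV_c^{\otimes t}$ that is invariant under permuting the copies of each $V_c$ separately.

\begin{fact}[Doherty, Parrilo and Spedalieri~\cite{DPS05}]\label{fact:DPS}
A state that is $t$-extendible for every $t$ is a mixture of product states.
\end{fact}

\subsection{The Determinant State}
All our lower bounds come from
$\ket{\Det_n}:=(n!)^{-1/2}\sum_{\sigma\in\mathfrak S_n}\operatorname{sgn}(\sigma)\ket{\sigma(1),\dots,\sigma(n)}$.
As is well known~\cite{WEGM04}, $\Fprod(\Det_n)=1/n!$, by Hadamard's inequality. The marginal on $S$ is supported on $\bigwedge^{|S|}\C^n$, so every Schmidt rank is at most $2^n$.

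\begin{claim}\label{claim:det}
The constants in Theorem~\ref{thm:refine} cannot be taken below $1$. The orders of growth in~\eqref{eq:nuclear} and~\eqref{eq:hlogh} cannot be improved.
\end{claim}

\begin{proof}
Take $n=q=2^m$ and the $m$ coordinate cuts. Then $\log(1/F_C(\Det_n))=(1-o(1))\,n\log n$. Both sums in~\eqref{eq:refine}, and also $h(\Det_n)\log_2q$, are at most $n\log n$. The same state, with $h=n\log2$, matches~\eqref{eq:hlogh}.

For~\eqref{eq:nuclear}, let $h\ge2$, $n=\lfloor h/(8\varepsilon^2)\rfloor$ and
$\ket\psi=\sqrt{1-4\varepsilon^2}\ket{0^n}+2\varepsilon\ket{\Det_n}$. Every proper marginal is a direct sum of two terms, so $h(\psi)\le\log2+4\varepsilon^2n\log2\le h$. Any $\ket\phi$ within $\varepsilon$ of $\ket\psi$ has $|\langle\Det_n|\phi\rangle|\ge\varepsilon$. Hence $\|\phi\|_\nuc\ge\varepsilon\sqrt{n!}$, which is $s^{\Omega(s)}$ for large $s$.
\end{proof}

\section{Refining a Coloring}\label{sec:refine}

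\subsection{Wirings of $k$ Copies}
We prove the entropy bound in a stronger form, which is needed in Section~\ref{sec:total}. It bounds the measured relative entropy between $\psi$ and the states that are separable across the blocks.

\begin{theorem}\label{thm:test}
In the setting of Theorem~\ref{thm:refine}, every operator $M>0$ satisfies
\begin{equation}
  \bra\psi\log M\ket\psi\le\log F_C(M)+4\sum_{l=1}^mH(\psi_{S_l}).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:test}
If $0\le M\le I$ and $F_C(M)\le e^{-L}$ with $L>0$, then
$\bra\psi M\ket\psi\le\bigl(1+4\sum_lH(\psi_{S_l})\bigr)/L$.
\end{corollary}

\begin{proof}
Apply the theorem to $I+e^LM$. We have $F_C(I+e^LM)\le2$, and concavity gives $\log(1+e^Lx)\ge Lx$ on $[0,1]$.
\end{proof}

Throughout this section, $\psi$ and the cuts are fixed and $k\to\infty$. Terms written $O(k)$ or $o(k)$ may depend on everything except $k$ and the wiring.

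Label the colors by strings $c\in\{0,1\}^m$, so that $S_l$ is the union of the blocks with $c_l=0$. Put $q=2^m$, let $V_c$ be the space of block $c$ (equal to $\C$ for an empty block), and let $V=\bigotimes_cV_c$. A wiring is a tuple $g=(g_c)$ of elements of the symmetric group $\Sk$. The unitary $U_g$ on $V^{\otimes k}$ permutes the $k$ copies of $V_c$ according to $g_c$.

Let $G_l$ be the set of wirings in which $g_c$ depends only on the first $l$ bits of $c$. Thus $G_0$ permutes whole copies of $V$, and $G_m$ contains all wirings. Restricting a wiring to the two sides of $S_{l+1}$ gives an identification
\begin{equation}\label{eq:diagonal}
  G_{l+1}\cong G_l\times G_l,\quad\text{under which $G_l\subseteq G_{l+1}$ is the diagonal.}
\end{equation}

\subsection{Random Wirings}
The first ingredient bounds all moments of a randomly wired overlap by the block-product optimum.

\begin{lemma}\label{lem:wiring}
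Fix an operator $M\ge0$ on $V$ and $1\le p<\infty$. Uniformly over all states $\sigma$ on $V^{\otimes k}$,
\begin{equation}
  \bigl\|\Tr[M^{\otimes k}U_g\sigma U_g^\dagger]\bigr\|_{L^p(G_m)}\le\bigl(F_C(M)+o(1)\bigr)^k .
\end{equation}
\end{lemma}

\begin{proof}
For $a\in[k]^q$, let $\sigma_a$ be the marginal of $\sigma$ on the registers obtained by taking copy $a_c$ of $V_c$ for each $c$. Fix $\delta,\gamma>0$, and call $a$ \emph{bad} if $\Tr M\sigma_a>F_C(M)+\delta$.

We first show that for large $k$, whatever $\sigma$ is, the bad tuples have density less than $\gamma$. The sets of $t$-extendible states are compact and decreasing. By Fact~\ref{fact:DPS}, there is therefore a $t$ such that $\Tr M\omega\le F_C(M)+\delta$ for every $t$-extendible $\omega$. The average of $\sigma_a$ over a box of side $t$ is $t$-extendible, as one sees by symmetrizing $\sigma$ within each side. So no such box consists only of bad tuples, and Fact~\ref{fact:box} gives the density bound.

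Now let $b_k:=\sup_\sigma\E_g(\Tr[M^{\otimes k}U_g\sigma U_g^\dagger])^p$. In this expression the first copy of $M$ acts on a uniformly random tuple $a$. Contracting it with $\sigma$ leaves $\Tr M\sigma_a$ times a state on the remaining registers. Conditioned on $a$, the wiring of those registers is again uniform. For large $k$ we obtain
\begin{equation}
  b_k\le b_{k-1}\sup_\sigma\E_a(\Tr M\sigma_a)^p
  \le b_{k-1}\bigl((F_C(M)+\delta)^p+\gamma\|M\|^p\bigr).
\end{equation}
Since $\delta$ and $\gamma$ are arbitrary, $\limsup_kb_k^{1/k}\le F_C(M)^p$.
\end{proof}

\subsection{Splitting Along a Cut}
The second ingredient is a general statement about families of positive operators. Let $G$ be a finite set, and let $\Gamma$ assign a positive definite operator $\Gamma(g)$ to each $g\in G$. For $1<p<\infty$ with conjugate exponent $p'$, define
\begin{equation}
  \mathcal K_p(\Gamma):=\bigl\{\E_g[w(g)\Gamma(g)]:w\ge0,\ \|w\|_{L^{p'}}\le1\bigr\},
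  \qquad
  \Delta_p(\rho;\Gamma):=\inf_{0\ne\Omega\in\mathcal K_p(\Gamma)}D(\rho\|\Omega).
\end{equation}
The corresponding dual quantity is
\begin{equation}
  \Delta_p^*(\rho;\Gamma):=\sup_{W>0}\Bigl(\Tr\rho\log W-\log\bigl\|\Tr W\Gamma(g)\bigr\|_{L^p}\Bigr).
\end{equation}
Call $\Gamma$ \emph{$b$-bounded} if $e^{-b}I\le\Gamma(g)\le e^bI$ for all $g$, and put $\kappa(b):=1+\log(2b+2)$.

\begin{lemma}\label{lem:split}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item Always $\Delta_p^*\le\Delta_p$. If $\Gamma$ is $b$-bounded, then $\Delta_p\le\Delta_p^*+\kappa(b)$.
\item Let $\rho$ be a bipartite state with marginals $\rho',\rho''$. Let $\Gamma',\Gamma''$ be $b$-bounded families on the two factors, both indexed by $G$. Put $\Gamma^{\mathrm{same}}(g):=\Gamma'(g)\otimes\Gamma''(g)$ on $G$, and $\Gamma^{\mathrm{split}}(g',g''):=\Gamma'(g')\otimes\Gamma''(g'')$ on $G\times G$. Then
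\begin{equation}
  \Delta_{2p}(\rho;\Gamma^{\mathrm{split}})
  \le\Delta_p(\rho;\Gamma^{\mathrm{same}})+H(\rho')+H(\rho'')-H(\rho)+2\kappa(b).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Part (i).}
By duality of $L^p$ spaces, $\|\Tr W\Gamma(g)\|_{L^p}=\max_{\Omega\in\mathcal K_p}\Tr W\Omega$. The Gibbs variational principle and the Golden--Thompson inequality give
\begin{equation}
  \Tr\rho\log W-D(\rho\|\Omega)\le\log\Tr e^{\log W+\log\Omega}\le\log\Tr W\Omega .
\end{equation}
Hence $\Delta_p^*\le\Delta_p$.

For the other direction, let $f(\Omega,W):=\Tr\rho\log W+1-\Tr W\Omega$. This function is affine in $\Omega$ and concave in $W$, and $\mathcal K_p$ is compact and convex. Optimizing the scale of $W$ and applying Sion's minimax theorem gives
\begin{equation}
  \Delta_p^*=\sup_{W>0}\ \min_{\Omega\in\mathcal K_p}f(\Omega,W)=\min_{\Omega\in\mathcal K_p}\ \sup_{W>0}f(\Omega,W).
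\end{equation}
The inner supremum on the right is infinite at $\Omega=0$. It remains to show that it is at least $D(\rho\|\Omega)-\kappa(b)$ for $\Omega\ne0$, which we do by pinching~\cite{Hay02}.

The eigenvalues of $\Omega$ lie within a factor $e^{2b}$ of each other. Rounding each of them up to an integer power of $e$ gives an operator $\widetilde\Omega$ with $\Omega\le\widetilde\Omega\le e\Omega$ and at most $2b+2$ distinct eigenvalues. Let $\mathcal P$ be the pinching onto its eigenspaces, so that $\rho\le(2b+2)\mathcal P(\rho)$. Take $W=\widetilde\Omega^{-1}(\mathcal P(\rho)+\delta I)$, whose two factors commute. Then $\Tr W\Omega\le1+\delta\Tr I$. By operator monotonicity of the logarithm,
\begin{equation}
  \Tr\rho\log W\ge\Tr\rho\log\rho-\log(2b+2)-\Tr\rho\log\Omega-1=D(\rho\|\Omega)-\kappa(b).
\end{equation}
Letting $\delta\to0$ proves (i).

\smallskip\noindent\textit{Part (ii).}
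If $\Omega'\in\mathcal K_{2p}(\Gamma')$ and $\Omega''\in\mathcal K_{2p}(\Gamma'')$, then $\Omega'\otimes\Omega''\in\mathcal K_{2p}(\Gamma^{\mathrm{split}})$. Expanding $D(\rho\|\Omega'\otimes\Omega'')$ gives
\begin{equation}\label{eq:subadd}
  \Delta_{2p}(\rho;\Gamma^{\mathrm{split}})
  \le\Delta_{2p}(\rho';\Gamma')+\Delta_{2p}(\rho'';\Gamma'')+H(\rho')+H(\rho'')-H(\rho).
\end{equation}
On the dual side, use tests of the form $W'\otimes W''$. The Cauchy--Schwarz inequality gives
\begin{equation}
  \bigl\|\Tr[W'\Gamma'(g)]\,\Tr[W''\Gamma''(g)]\bigr\|_{L^p}
  \le\bigl\|\Tr W'\Gamma'(g)\bigr\|_{L^{2p}}\bigl\|\Tr W''\Gamma''(g)\bigr\|_{L^{2p}},
\end{equation}
and therefore
\begin{equation}\label{eq:superadd}
  \Delta^*_{2p}(\rho';\Gamma')+\Delta^*_{2p}(\rho'';\Gamma'')\le\Delta_p^*(\rho;\Gamma^{\mathrm{same}}).
\end{equation}
Combining~\eqref{eq:subadd} and~\eqref{eq:superadd} with (i) proves (ii).
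\end{proof}

\subsection{The Refinement Inequalities}
We apply Lemma~\ref{lem:split} to noisy versions of the operators $\projj{U_g}$. Fix $0<\eta\le1$. On $V\otimes V$ and on $V^{\otimes k}\otimes V^{\otimes k}$, respectively, define
\begin{equation}
  \Xi:=\bigotimes_c\bigl(\projj{I_{V_c}}+\eta I\bigr),
  \qquad
  \Gamma(g):=(U_g\otimes I)\,\Xi^{\otimes k}\,(U_g^\dagger\otimes I).
\end{equation}
The operator $\Gamma(g)$ is a tensor product over the colors, and its factor for color $c$ depends only on $g_c$. Every partial product of these factors is $O(k)$-bounded. Let $\Gamma_l$ be the restriction of $\Gamma$ to $G_l$, and put $\ket\Psi:=\ket\psi^{\otimes k}\otimes\ket{\bar\psi}^{\otimes k}$.

The next lemma says that a single color costs nothing. It is proved in Appendix~\ref{app:base}.

\begin{lemma}\label{lem:base}
The operator $\Omega_0:=\E_{g\in G_0}\Gamma(g)$ satisfies $D(\Psi\|\Omega_0)\le o(k)$.
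\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Lemma~\ref{lem:base} gives $\Delta_2(\Psi;\Gamma_0)\le o(k)$. Split the registers of $\Psi$ according to the cut $S_{l+1}$. By~\eqref{eq:diagonal}, the families $\Gamma_l$ and $\Gamma_{l+1}$ then have the forms $\Gamma^{\mathrm{same}}$ and $\Gamma^{\mathrm{split}}$. The state $\Psi$ is pure, and both of its marginals have entropy $2kH(\psi_{S_{l+1}})$. Applying Lemma~\ref{lem:split}(ii) once for each cut, and then part (i), we obtain
\begin{equation}\label{eq:upper}
  \Delta_p^*(\Psi;\Gamma_m)\le4k\sum_{l=1}^mH(\psi_{S_l})+o(k),\qquad p:=2^{m+1}.
\end{equation}

For a lower bound, use the test $W=M^{\otimes k}\otimes(\bar\psi+\delta I)^{\otimes k}$ and let $\delta\to0$ at fixed $k$. Then $\bra\Psi\log W\ket\Psi\to k\bra\psi\log M\ket\psi$, and
\begin{equation}
  \Tr W\Gamma(g)\to\Tr[M^{\otimes k}U_g\widetilde\psi^{\otimes k}U_g^\dagger],
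  \qquad\widetilde\psi:=\Tr_2[\Xi(I\otimes\bar\psi)] .
\end{equation}
The operator $\widetilde\psi$ is positive semidefinite, with trace $\alpha_\eta:=\prod_c(1+\eta\dim V_c)$. Lemma~\ref{lem:wiring} therefore gives
\begin{equation}
  \Delta_p^*(\Psi;\Gamma_m)\ge k\bigl(\bra\psi\log M\ket\psi-\log F_C(M)-\log\alpha_\eta\bigr)-o(k).
\end{equation}
Compare this with~\eqref{eq:upper}, divide by $k$, and let $k\to\infty$. Finally let $\eta\to0$, so that $\alpha_\eta\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
The entropy bound is Theorem~\ref{thm:test} with $M=\psi+\delta I$ and $\delta\to0$. The bound on $F_q$ follows by writing the colors of an arbitrary $q$-coloring in binary.

For the rank bound, put $R_l:=\rank\psi_{S_l}$, $J(g):=\bra\psi^{\otimes k}U_g\ket\psi^{\otimes k}$ and $\theta_l:=2^{-l}\prod_{j\le l}R_j^{-k}$. We show by induction that the set
\begin{equation}
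  A_l:=\{g\in G_l:|J(g)|\ge\theta_l\}
\end{equation}
has density $e^{-O(k)}$ in $G_l$. Clearly $A_0=G_0$.

Using~\eqref{eq:diagonal}, consider the matrix $X=(J(g',g''))_{g',g''\in A_l}$. Expanding the bra and the ket in their Schmidt decompositions across $S_{l+1}$ shows that $\rank X\le R_{l+1}^{2k}$. Hence
\begin{equation}
  |A_l|\,\theta_l\le\sum_{g\in A_l}|X_{gg}|\le\|X\|_1\le R_{l+1}^k\|X\|_2 .
\end{equation}
The mean squared modulus of the entries of $X$ is thus at least $4\theta_{l+1}^2$. All entries have modulus at most $1$, so at least a fraction $3\theta_{l+1}^2=e^{-O(k)}$ of $A_l\times A_l$ lies in $A_{l+1}$. This completes the induction.

Let $A_m$ have density at least $e^{-Bk}$, with $B$ independent of $k$. Lemma~\ref{lem:wiring}, with $M=\psi$ and $\sigma=\psi^{\otimes k}$, gives $e^{-Bk/p}\theta_m^2\le(F_C(\psi)+o(1))^k$ for each fixed $p$. Taking $k$-th roots and letting $k\to\infty$ yields $F_C(\psi)\ge e^{-B/p}\prod_lR_l^{-2}$. Now let $p\to\infty$.
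\end{proof}

\section{A Bound Independent of the Number of Parties}\label{sec:total}

\subsection{Overview of the Proof}
For a pure state $\chi$ on some set of sites, define
\begin{equation}
  \hav(\chi):=\E_SH(\chi_S),\qquad\ell(\chi):=\sum_i\bigl(1-\|\chi_i\|\bigr),
\end{equation}
where $S$ is a uniformly random subset of the sites. Choose a top eigenvector $\ket0$ of each one-site marginal, and call a site \emph{excited} when it is orthogonal to $\ket0$. Then $\ell(\chi)$ is the mean number of excitations.

For $\rho\ge0$ and $0<\tau<1$, we also define
\begin{equation}
  \beta_\tau(\rho):=\max\{\Tr M\rho:\ 0\le M\le I,\ \Fprod(M)\le\tau\}.
\end{equation}
This is the largest probability with which $\rho$ passes a test that every product state passes with probability at most $\tau$. It is convex and monotone in $\rho$. It does not increase when sites are traced out, because $M\otimes I$ is feasible whenever $M$ is.

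Subsection~\ref{sec:measure} shows that measuring at most half of the sites makes $\ell$ small on average. Subsection~\ref{sec:color} bounds $\beta_\tau$ in terms of $\ell$ and $\hav$. By convexity, $\beta_\tau$ is then small for the marginal on a random half of the sites. Subsection~\ref{sec:project} turns such bounds for two complementary halves into an approximation of small nuclear norm.

\subsection{Measuring Half of the Sites}\label{sec:measure}
We need a one-site measurement that lowers $\hav$ in proportion to the impurity of the site, with a constant independent of its dimension. The measurement first tries to concentrate the entanglement of the site into one ebit, as in the Procrustean method~\cite{BBPS96}. It then exploits the fact that a qubit cannot be hidden from both sides of a cut; compare~\cite{HW12}.

\begin{protocol}[Measuring site $i$ of $\chi$]\label{prot:measure}
Let $\chi_i=\sum_a\lambda_a\proj a$ be a spectral decomposition.
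\begin{enumerate}
\item Apply the instrument with Kraus operators $\sqrt{\lambda_a}\proj a$ for each $a$, and $\sqrt{\lambda_b}\proj a+\sqrt{\lambda_a}\proj b$ for each pair $a<b$.
\item If the outcome is a pair, measure a uniformly random one of the three Pauli observables on the span of $\ket a$ and $\ket b$.
\item Discard site $i$. Given the record of choices and outcomes, the other sites are in a pure state.
\end{enumerate}
\end{protocol}

\begin{lemma}\label{lem:measure}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item The output $\chi'$ of Protocol~\ref{prot:measure} satisfies $\E\hav(\chi')\le\hav(\chi)-\frac1{18}(1-\|\chi_i\|)$.
\item Let $\psi$ be a pure state on $n\ge2$ sites. Apply the protocol to its sites in uniformly random order, and let $\chi^{(t)}$ be the state after $t$ steps. For some fixed $t\le n/2$,
\begin{equation}
  \E\hav(\chi^{(t)})\le\hav(\psi),\qquad\E\ell(\chi^{(t)})\le36\,\hav(\psi).
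\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Part (i).}
Since $\chi$ is pure, $\hav(\chi)$ is also the average of $H(\chi_S)$ over the sets $S$ that avoid $i$. For such $S$, the marginal $\chi_S$ is the average of the marginals after Step 1. By concavity, Step 1 does not increase the expected entropy of $S$. It returns a pair with probability $1-\sum_a\lambda_a^2\ge1-\|\chi_i\|$. In that case the state becomes $(\ket a\ket X+\ket b\ket Y)/\sqrt2$ with $\ket X,\ket Y$ orthonormal. It suffices to show that Step 2 then lowers the average entropy by at least $1/18$.

Partition the other sites into $S$ and $S'$, and view $X,Y$ as matrices with rows indexed by $S$. Each Pauli measurement has two equally likely outcomes. Let $T_x$ and $T_y$ be the trace distances between the two resulting states on $S$ for the first two Pauli observables. Let $T_z$ be the corresponding distance on $S'$ for the third. Direct calculation gives
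\begin{equation}
  T_x+T_y=\tfrac12\|XY^\dagger+YX^\dagger\|_1+\tfrac12\|XY^\dagger-YX^\dagger\|_1\ge\|XY^\dagger\|_1 .
\end{equation}
By polar decomposition, $\|XY^\dagger\|_1$ is the root fidelity of $X^\dagger X$ and $Y^\dagger Y$. Up to transposition, these are the two states on $S'$ that define $T_z$. The Fuchs--van de Graaf inequality gives $T_z\ge1-\|XY^\dagger\|_1$. Hence $T_x+T_y+T_z\ge1$, and so $T_x^2+T_y^2+T_z^2\ge1/3$.

By Pinsker's inequality, learning which of two equally likely states at trace distance $T$ is present lowers the entropy by at least $T^2/2$ on average. Each observable is chosen with probability $1/3$, and $S$ and $S'$ have the same distribution. The expected decrease is therefore at least $\frac13\cdot\frac12\cdot\frac13=\frac1{18}$.

\smallskip\noindent\textit{Part (ii).}
The next site is uniform among the at most $n$ remaining sites, so (i) gives
\begin{equation}
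  \E\hav(\chi^{(t+1)})\le\E\hav(\chi^{(t)})-\frac{\E\ell(\chi^{(t)})}{18n}.
\end{equation}
In particular $\E\hav(\chi^{(t)})$ is non-increasing. Summing over $0\le t\le\lfloor n/2\rfloor$ gives $\sum_t\E\ell(\chi^{(t)})\le18n\,\hav(\psi)$. The sum has more than $n/2$ terms, and we choose the smallest.
\end{proof}

\subsection{Random Coloring}\label{sec:color}
The next lemma is the only place in this section where the refinement inequality is used.

\begin{lemma}\label{lem:color}
Let $w,m\ge1$ be integers and let $L>0$. Put $q:=2^m$ and $\tau:=e^{-L}(e(q+1))^{-w}$. Every pure state $\chi$ satisfies
\begin{equation}
  \beta_\tau(\chi)\le\frac{2\ell(\chi)}w+\frac{w^2}q+\frac{2+8m\,\hav(\chi)}L .
\end{equation}
\end{lemma}

\begin{proof}
Choose independent uniformly random subsets $S_1,\dots,S_m$. The coloring $C$ that they generate is a uniformly random $q$-coloring. Let $\Pi_C$ project onto the configurations with at most $w$ excited sites, no two of the same color. Markov's inequality and a union bound over pairs give
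\begin{equation}\label{eq:collision}
  \E_C\|(I-\Pi_C)\ket\chi\|^2\le\frac{\ell(\chi)}w+\frac{w^2}{2q}.
\end{equation}

We next bound the nuclear norm of $\Pi_C\ket x$ for a unit block-product vector $\ket x=\bigotimes_c\ket{x_c}$. A unit vector with exactly one excitation in a block has the form $\ket y=\sum_i\ket{0\cdots0\,z_i\,0\cdots0}$, where $\ket{z_i}\perp\ket0$ and $\sum_i\|z_i\|^2=1$. It can be written as
\begin{equation}
  \ket y=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm i\theta}\bigotimes_i\bigl(\ket0+e^{\mathrm i\theta}\ket{z_i}\bigr)\,d\theta ,
\end{equation}
so $\|y\|_\nuc\le\prod_i(1+\|z_i\|^2)^{1/2}\le\sqrt e$. Decompose $\Pi_C\ket x$ according to the set of blocks that are excited. This gives at most $(q+1)^w$ orthogonal terms. Each is a tensor product of at most $w$ one-excitation vectors with unexcited blocks. By Cauchy--Schwarz, $\|\Pi_Cx\|_\nuc^2\le(e(q+1))^w$.

Let $0\le M\le I$ satisfy $\Fprod(M)\le\tau$. The triangle inequality gives $\|M^{1/2}\Pi_C\ket x\|\le\sqrt\tau\,\|\Pi_Cx\|_\nuc$, so $F_C(\Pi_CM\Pi_C)\le e^{-L}$. Corollary~\ref{cor:test} now yields
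\begin{align}
  \bra\chi M\ket\chi
  &\le2\bra\chi\Pi_CM\Pi_C\ket\chi+2\|(I-\Pi_C)\ket\chi\|^2\notag\\
  &\le\frac{2+8\sum_lH(\chi_{S_l})}L+2\|(I-\Pi_C)\ket\chi\|^2 .
\end{align}
Averaging over $C$ and using~\eqref{eq:collision} proves the lemma.
\end{proof}

\subsection{Blockwise Spectral Projection}\label{sec:project}
We now project each side of a cut onto a high-eigenvalue subspace. In~\cite{BHN26} such subspaces come from the block marginals. Here they come from separable states that approximately dominate the marginals, which is what controls the nuclear norm.

\begin{lemma}\label{lem:project}
Let $\ket\xi$ have norm at most $1$ and Schmidt rank at most $R$ across the cut $A|A^c$. For all $\gamma,\tau\in(0,1)$ there is a vector $\ket\phi$ with
\begin{equation}
  \|\ket\xi-\ket\phi\|^2\le\beta_\tau(\xi_A)+\beta_\tau(\xi_{A^c})+2\gamma,
  \qquad
  \|\phi\|_\nuc\le K:=\frac R{\gamma\tau}.
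\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma$ range over the mixtures of product states on $A$. For every $0\le M\le I$,
\begin{equation}
  \min_\sigma\Tr M(\xi_A-\sigma/\tau)=\Tr M\xi_A-\Fprod(M)/\tau\le\beta_\tau(\xi_A).
\end{equation}
Indeed, either $M$ is feasible in the definition of $\beta_\tau$, or the middle expression is negative. By the minimax theorem, a single $\sigma$ satisfies
\begin{equation}\label{eq:dominate}
  \Tr M\xi_A\le\beta_\tau(\xi_A)+\Tr M\sigma/\tau\qquad\text{for all }0\le M\le I .
\end{equation}

Let $\Pi$ project onto the eigenvalues of $\sigma$ that are at least $1/K$, and put $Q:=I-\Pi$. Then $\Pi\le K\sigma$. Let $P$ project onto the range of $Q\xi_AQ$. We have $P\le Q$ and $\rank P\le R$, so $\Tr P\sigma\le R/K=\gamma\tau$. Applying~\eqref{eq:dominate} to $P$ gives
\begin{equation}
  \Tr Q\xi_A=\Tr P\xi_A\le\beta_\tau(\xi_A)+\gamma .
\end{equation}

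Construct $\sigma',\Pi',Q'$ on $A^c$ in the same way, and set $\ket\phi:=(\Pi\otimes\Pi')\ket\xi$. The distance bound follows from $I-\Pi\otimes\Pi'\le Q\otimes I+I\otimes Q'$. Moreover,
$\proj\phi\le\Pi\otimes\Pi'\le K^2\sigma\otimes\sigma'$, and $\sigma\otimes\sigma'$ is a mixture of product states. Thus $|\langle v|\phi\rangle|^2\le K^2\Fprod(v)$ for every vector $\ket v$. By duality, $\|\phi\|_\nuc\le K$.
\end{proof}

\subsection{The Approximation by Product States}

\begin{parameterbox}
Recall that $s=(1+h)/\varepsilon^2\ge4$. Set
\begin{equation}
  \gamma:=\frac{\varepsilon^2}9,\qquad r:=\frac{1+h}\gamma=9s,\qquad R:=e^r,
\end{equation}
and
\begin{equation}
  w:=\lceil216r\rceil,\qquad m:=\Bigl\lceil\log_2\frac{3w^2}\gamma\Bigr\rceil,\qquad L:=24mr .
\end{equation}
Take $q$ and $\tau$ as in Lemma~\ref{lem:color}, and $K$ as in Lemma~\ref{lem:project}. Since $1/\gamma\le r$, we have $m=O(\log s)$. Hence $\log(1/\tau)$ and $\log K$ are both $O(s\log s)$.
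\end{parameterbox}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
For~\eqref{eq:nuclear} we may assume $n\ge2$. Take $t$ from Lemma~\ref{lem:measure}(ii), and let $U$ be the set of unmeasured sites. It is a uniformly random set of size $n-t\ge\lceil n/2\rceil$. Given the order of the sites, the average of $\chi^{(t)}$ over the measurement record is $\psi_U$. Convexity and Lemma~\ref{lem:color} give
\begin{equation}
  \E_U\beta_\tau(\psi_U)\le\E\beta_\tau(\chi^{(t)})\le\frac{72h}w+\frac{w^2}q+\frac{2+8mh}L\le\gamma ,
\end{equation}
since each of the three terms is at most $\gamma/3$.

Let $A$ be a uniformly random set of size $\lfloor n/2\rfloor$. Each of $A$ and $A^c$ is distributed as a random subset of $U$ of the corresponding size. Since $\beta_\tau$ does not increase under partial traces, we can fix $A$ with $\beta_\tau(\psi_A)+\beta_\tau(\psi_{A^c})\le2\gamma$.

Obtain $\ket\xi$ from $\ket\psi$ by deleting the Schmidt components across $A|A^c$ whose weights are below $1/R$. The Schmidt rank of $\xi$ is at most $R$, and Markov's inequality gives
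\begin{equation}
  \|\ket\psi-\ket\xi\|^2\le H(\psi_A)/\log R\le\gamma .
\end{equation}
Also $\xi_A\le\psi_A$ and $\xi_{A^c}\le\psi_{A^c}$. Lemma~\ref{lem:project} therefore provides $\ket\phi$ with $\|\ket\xi-\ket\phi\|^2\le4\gamma$ and $\|\phi\|_\nuc\le K=s^{O(s)}$. Altogether $\|\ket\psi-\ket\phi\|\le3\sqrt\gamma=\varepsilon$, which proves~\eqref{eq:nuclear}.

The bound on the number of terms follows by Maurey's sampling argument; see~\cite{DKN20} for its use on tensors. Write $\ket\phi$ as the mean of a random product vector of norm at most $K$. The average of $\lceil K^2/\varepsilon^2\rceil$ independent samples has mean squared error at most $\varepsilon^2$. Some such average is therefore within $2\varepsilon$ of $\ket\psi$.

For~\eqref{eq:hlogh}, first let the state be pure and take $\varepsilon=1/2$. Then
\begin{equation}
  \tfrac12\le|\langle\psi|\phi\rangle|\le K\sqrt{\Fprod(\psi)},
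\end{equation}
and $\log K=O((1+h)\log(2+h))$. For a mixed state $\rho$, let $\psi$ be a purification with one additional site. Optimizing the vector on that site shows that $\Fprod(\psi)=\Fprod(\rho)$. Every cut of $\psi$ has one side contained in $[n]$, so $h(\psi)=h(\rho)$, and the pure case applies.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:base}}\label{app:base}
The vector $\ket\Psi$ is the vectorization of the projector $\psi^{\otimes k}$. We approximate this projector by an operator of low degree, using the standard Chebyshev approximation of the AND function. The noise in $\Xi$ dominates such operators at subexponential cost.

\begin{proof}
Put $\zeta:=\eta^q$ and $d_V:=\dim V$. Keeping two terms in the expansion of $\Xi$ gives $\Xi\ge\projj{I_V}+\zeta I$. In particular, $\Omega_0\ge\zeta^kI$.

Let $Z:=2\psi-I_V$. For $T\subseteq[k]$, let $Z_T$ act as $Z$ on the copies in $T$ and as the identity on the others. Since $\projj Z\le d_VI$, we have $\Xi\ge\projj{I_V}+(\zeta/d_V)\projj Z$. Taking tensor powers gives
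\begin{equation}\label{eq:noise}
  \Xi^{\otimes k}\ge\sum_{T\subseteq[k]}(\zeta/d_V)^{|T|}\projj{Z_T}.
\end{equation}

\smallskip\noindent\textbf{A low-degree approximation.}
Let $t:=\lceil k^{2/3}\rceil$, let $\mathsf T_t$ be the Chebyshev polynomial of degree $t$, and define
\begin{equation}
  u(x):=\mathsf T_t\Bigl(\frac{k+1-2x}{k-1}\Bigr)\Big/\mathsf T_t\Bigl(\frac{k+1}{k-1}\Bigr).
\end{equation}
The denominator is at least $1$, and it is also at least $\frac12\bigl(\frac{\sqrt k+1}{\sqrt k-1}\bigr)^t\ge\frac12e^{2t/\sqrt k}$. Hence $u(0)=1$, and $|u(x)|\le\min\{1,2e^{-2k^{1/6}}\}$ for $1\le x\le k$.

The operator $N:=\sum_{a=1}^k(I-Z_{\{a\}})/2$ counts the copies orthogonal to $\ket\psi$. It follows that $\|u(N)-\psi^{\otimes k}\|\le2e^{-2k^{1/6}}$. The function $z\mapsto u(\sum_a(1-z_a)/2)$ on $\{\pm1\}^k$ has degree at most $t$ and is bounded by $1$. By Parseval's identity,
\begin{equation}
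  u(N)=\sum_{|T|\le t}\widehat u(T)Z_T,\qquad\sum_T\widehat u(T)^2\le1 .
\end{equation}
The Cauchy--Schwarz inequality and~\eqref{eq:noise} now give
\begin{equation}\label{eq:lowdeg}
  \projj{u(N)}\le\sum_{|T|\le t}\projj{Z_T}\le(d_V/\zeta)^t\,\Xi^{\otimes k}.
\end{equation}

\smallskip\noindent\textbf{Symmetrization.}
Let $P:=\E_{g\in G_0}U_g$ be the projector onto the symmetric subspace of $V^{\otimes k}$, and put $\ket{\Psi'}:=\kett{Pu(N)}$. Since $P\psi^{\otimes k}=\psi^{\otimes k}$ and $\Tr P\le(k+1)^{d_V}$,
\begin{equation}
  \|\ket{\Psi'}-\ket\Psi\|=\|P(u(N)-\psi^{\otimes k})\|_2\le2(k+1)^{d_V/2}e^{-2k^{1/6}}\longrightarrow0 .
\end{equation}
By convexity and~\eqref{eq:lowdeg},
\begin{equation}
  \proj{\Psi'}\le\E_{g\in G_0}\projj{U_gu(N)}\le(d_V/\zeta)^t\,\Omega_0 .
\end{equation}

Let $Q$ project onto the eigenvalues of $\Omega_0$ below $e^{-k^{3/4}}$. The last inequality gives $\|Q\ket{\Psi'}\|^2\le(d_V/\zeta)^te^{-k^{3/4}}\to0$, and so $\|Q\ket\Psi\|\to0$. Since $\Omega_0\ge\zeta^kI$, we conclude that
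\begin{equation}
  D(\Psi\|\Omega_0)=-\bra\Psi\log\Omega_0\ket\Psi\le k^{3/4}+k\log(1/\zeta)\,\|Q\ket\Psi\|^2=o(k).\qedhere
\end{equation}
\end{proof}

\end{document}
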